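# Score-and-search recovery of structure in dynamic networks with non-rational links: the exact range of consistency

Claude

*Autonomous unpublished manuscript*

***Abstract*— The structure of a network of dynamic systems can be estimated by maximizing a score over graphs. Biparva and Materassi showed that a Bayesian Information Criterion (BIC) does so consistently when the links are rational and a correct parametrization is given. This article removes both requirements. We consider stable, faithful networks with a fixed number of nodes, no algebraic loops, absolutely summable impulse responses, and independent white noises with more than four moments. The score is the BIC of finite impulse response regressions, whose common order is selected by the score itself within a range that grows with the data. If the energy of the impulse responses beyond lag $p$ is $o(1/p)$, then almost surely the maximizers are eventually exactly the graphs equivalent to the true one. With three or more nodes, this rate is sharp for the score. Any slower prescribed rate can be handled by an additional penalty on edges, while no method of any kind is consistent if no rate is prescribed.**

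## I. Introduction

Recovering the interconnections of a dynamic system from passive observations is a recurring task in engineering, economics and the life sciences. One approach decides on each edge through statistical tests [2]. Another scores every graph and searches for the best. For linear networks with feedback and direct feedthroughs, the work in [1] adapts the BIC [3] and shows that, under faithfulness, its maximizers are asymptotically the graphs equivalent to the true one. The links in [1] are rational, and the likelihood is maximized within a given parametrization that contains the true system. Such a parametrization is rarely known, and links with power-law memory are not rational at all.

Other consistency results for scores also concern finitely parametrized models. They include [4] for independent data, [5], [6] for time series with finitely many lags, and the order selection theory for rational systems in [7]. Nonparametric scores are proposed in [8], [9]. For autoregressions of infinite order, the estimators of [10] and the causality tests of [11] use a deterministic order $p$. With $M$ observations and coefficients $H_l$, they require $p^3/M\to0$ and $\sqrt M\sum_{l>p}\|H_l\|\to0$. If $\|H_l\|\asymp l^{-\beta}$, this forces $\beta>5/2$, and the order must be tuned to the decay.

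We prove consistency for every $\beta>1$ without knowledge of $\beta$, and we find the exact limit. Suppose that the $\ell^2$ norm of the impulse responses beyond lag $p$ is $O(\psi(p))$, with $\psi$ nonincreasing. For the faithful networks of Section II with at least three nodes, we show that

- the BIC of Section V is consistent if and only if $\sqrt p\,\psi(p)\to0$;
- a consistent method exists if and only if $\psi(p)\to0$, and then the BIC with a suitable edge penalty is one.

The difficulty is that the BIC leaves a truncation error that can be as large as its whole penalty, and a spurious edge might profit from this error. We show that optimality of the selected order spreads the error over lags where spurious edges can explain only a negligible part of it.

The graphical part of the proof rests on Chickering's theorem [4]. That the relevant bias is a product of two approximation errors is familiar from semiparametric regression [12]. Our impossibility result uses a category argument in the tradition of [13], [14].

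Section II introduces the models and Section III states the problem. Section IV collects the graphical tools. Section V defines the score and proves the results.

## II. Generative class of models

We use the Linear Dynamic Influence Models (LDIMs) of [1] without rationality, and we make the stability and noise assumptions explicit.

**Definition 1 (Summable LDIM).** *A summable LDIM on $n$ nodes is a pair $(H(z),e)$, with $H(z)=\sum_{l\ge0}H_lz^{-l}$ and $H_l\in\mathbb R^{n\times n}$, such that*

- *the Frobenius norms $u_l:=\|H_l\|_F$ are summable, and $\det(I-H(z))\ne0$ for $|z|\ge1$;*
- *the nonzero entries of $H_0$ define an acyclic graph without self-loops;*
- *the variables $e_j(t)$ are independent, centered and identically distributed in $t$, with positive variances and finite moments of order $2r$ for some $r>2$.*

*Its output is the stationary process $y=(I-H)^{-1}e$.*

By Wiener's lemma, $(I-H)^{-1}$ is causal with summable coefficients. Thus the pasts of $y$ and $e$ span the same closed subspace, and the numbers $\gamma_l:=\|\mathbb E\,y(t)y(t-l)^T\|_F$ are summable. The spectral density $\Phi$ of $y$ is continuous and positive definite. Hence the covariance operator $\Gamma$ of the family $\{y_i(t-a)\}_{i,\,a\ge0}$ satisfies $cI\preceq\Gamma\preceq CI$, and projections onto subfamilies have unique coefficients in $\ell^2$. Throughout, $c$ and $C$ are positive constants that may depend on the LDIM, and $n$ is fixed.

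**Definition 2 (Graphical and hybrid representations [1]).** *A graph $G$ consists of an acyclic set $E_1$ of feedthrough edges and an arbitrary set $E_2$ of strictly proper edges, self-loops included. We set $\dim(G)=|E_1|+|E_2|$. The hybrid graph $G^h$ has past nodes $y_i^-$ and present nodes $y_i(t)$. Its edges are $y_i(t)\to y_j(t)$ for $(i,j)\in E_1$ and $y_i^-\to y_j(t)$ for $(i,j)\in E_2$.*

*In the perfect representation $G^*$ of an LDIM, $(i,j)\in E_1$ exactly when $(H_0)_{ji}\neq0$, and $(i,j)\in E_2$ exactly when $(H_l)_{ji}\ne0$ for some $l\ge1$.*

The node $y_i^-$ stands for all the variables $y_i(t-a)$, $a\ge1$.

**Definition 3 (Tail).** *For $p\le k$, let $\tau(p,k):=\big(\sum_{p<l\le k}u_l^2\big)^{1/2}$. The tail of the LDIM is $\tau(p):=\tau(p,\infty)$.*

Stable rational links have geometrically decaying tails.

## III. Problem statement

For a positive nonincreasing sequence $\psi$, let $\mathcal L(\psi)$ be the class of faithful summable LDIMs with $\tau(p)=O(\psi(p))$. Faithfulness and equivalence are recalled in the next section. A method is a sequence of measurable maps from $y(1),\dots,y(M)$ to sets of graphs. It is consistent on a class if, for each member, it returns the equivalence class of $G^*$ with probability tending to one.

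**Problem.** Determine the sequences $\psi$ for which a BIC that uses no parametrization of the links is consistent on $\mathcal L(\psi)$, and those for which any consistent method exists.

## IV. Basic notions from graphical models

We use d-separation in its standard sense [15].

**Definition 4 (Faithfulness).** *Let $Z$ consist of all past nodes and some present nodes other than $y_j(t)$. An LDIM is faithful if, for all such $j$ and $Z$, every $v\in Z$ whose coefficients vanish in the projection of $y_j(t)$ onto $Z$ is d-separated from $y_j(t)$ by $Z\setminus\{v\}$ in $G^{*h}$.*

This is the assumption of [1], with the conditioning on past nodes written out. It holds whenever $H_0=0$. In that case the projection involves exactly the parents of $y_j(t)$, and they block every path to it from another node.

**Definition 5 (Equivalence [1]).** *Two graphs are equivalent if their hybrid graphs share the skeleton and the unshielded colliders.*

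For a graph $G$, let $\varepsilon_j(t)$ be the residual of the projection of $y_j(t)$ onto its parents in $G^h$. Put $L(G):=\sum_j\ln\operatorname{Var}\varepsilon_j$. We say that $G$ *fits* if $L(G)=L(G^*)$.

**Lemma 1.** *Every graph has $L(G)\ge L(G^*)$. If $G$ fits, its residuals are mutually uncorrelated and $\varepsilon(t)=Qe(t)$ for an invertible matrix $Q$. Its matrix of regression coefficients at lag $l\ge1$ is then $QH_l$.*

*Proof:* Let $B$ contain the coefficients at lag zero. Then $\varepsilon(t)$ equals $Qe(t)$ plus an element of the past, where $Q=(I-B)(I-H_0)^{-1}$ has determinant one. With $\Sigma=\operatorname{Cov}e(t)$, Hadamard's inequality gives
$$L(G)\ge\sum_j\ln(Q\Sigma Q^T)_{jj}\ge\ln\det\Sigma=L(G^*).$$
Equality forces the past component to vanish and $Q\Sigma Q^T$ to be diagonal. The last claim follows from $\varepsilon=Q(I-H)y$. ∎

Adding edges to a fitting graph therefore gives a fitting graph with the same residuals and coefficients.

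An edge $v\to w$ is *covered* if the parents of $w$ are exactly $v$ and the parents of $v$. Reversing a covered feedthrough edge gives an equivalent graph. It also preserves $L$: the product of the two residual variances is the determinant of the residual covariance of the two nodes given their common parents.

**Lemma 2.** *Let the LDIM be faithful, and let $G$ fit or be equivalent to $G^*$. Then $G$ is reached from $G^*$ through fitting graphs, by adding edges and reversing covered feedthrough edges. No addition occurs if and only if $G$ is equivalent to $G^*$.*

*Proof:* In $G^{*h}$ and $G^h$, give each past node two new root parents of its own. Call the results $K^*$ and $K$. We first show that every d-separation of $K$ holds in $K^*$.

If $G$ is equivalent to $G^*$, then $K$ and $K^*$ have the same skeleton and unshielded colliders, and hence the same d-separations [17].

Suppose that $G$ fits. List the new nodes, then the past nodes, and then the present nodes in a topological order of $G$. By Lemma 1, the projection of $y_j(t)$ onto the past and the earlier present nodes involves only its parents in $G$. By faithfulness, any other past or present predecessor is d-separated from $y_j(t)$ in $K^*$ by the remaining predecessors. The same holds for a new node, whose only neighbor is conditioned on.

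By the intersection property of d-separation [15], the parents of $y_j(t)$ in $K$ separate it in $K^*$ from all its other predecessors. This is also true of new and past nodes, whose parents agree in $K$ and $K^*$. These ordered statements imply all d-separations of $K$ through the semigraphoid axioms [16], which d-separation in $K^*$ satisfies.

Theorem 4 of [4] now gives a sequence of additions and covered reversals from $K^*$ to $K$, through acyclic graphs in which all d-separations of $K$ hold. Their skeletons lie in that of $K$. An edge leaving a new node is never covered, because of the second new parent. No edge $y_j(t)\to y_i^-$ can occur either. It would d-connect $y_j(t)$ to a new parent of $y_i^-$ given any set containing $y_i^-$, whereas the parents of $y_j(t)$ in $K$ form such a set and separate the two nodes.

Every intermediate graph thus comes from a hybrid graph, and it fits by the remarks above. The last claim follows because reversals preserve equivalence and additions enlarge the skeleton. ∎

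The following example shows how remote lags can imitate an edge.

**Example 1.** *For strictly proper summable $g,h$, let $\mathcal N(g,h)$ be the LDIM*
$$y_1=g\,y_3+e_1,\qquad y_2=h\,y_3+e_2,\qquad y_3=e_3$$
*with standard Gaussian noises. Suppose that $g,h$ vanish beyond lag $d$. Let $\eta>0$ and $N\ge M+d$, and consider $\mathcal N(g+\eta z^{-N},h+\eta z^{-N-1})$.*

*On the horizon $1,\dots,M$, the added terms use samples of $e_3$ that appear nowhere else. They may be replaced by $\eta\zeta(t)$ and $\eta\zeta(t-1)$, with $\zeta$ an independent standard Gaussian white noise. Put*
$$\kappa=\frac{\eta^2}{1+\eta^2},\qquad e_1'=e_1+\eta\zeta,\qquad e_2'=e_2+z^{-1}(\eta\zeta-\kappa e_1').$$
*Then $e_1',e_2',e_3$ are independent white noises. Hence the data have exactly the law produced by the faithful LDIM*
$$y_1=g\,y_3+e_1',\qquad y_2=\kappa z^{-1}y_1+(h-\kappa z^{-1}g)y_3+e_2',\qquad y_3=e_3.\tag{1}$$
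*This LDIM has finite impulse responses, does not depend on $M$ or $N$, and contains the strictly proper edge $(1,2)$.*

## V. Main results

### A. Score definition

Let $\delta_0=\sqrt{\ln M/M}$. Fix integers $P=P_M$ such that $P\delta_0$ stays between two positive constants, and write
$$\langle\xi,\zeta\rangle=\frac1{M-P}\sum_{t=P+1}^M\xi(t)\zeta(t).$$
For $1\le p\le P$, regress $y_j(t)$ by least squares on the variables $y_i(t)$ with $(i,j)\in E_1$, and $y_i(t-a)$ with $(i,j)\in E_2$ and $1\le a\le p$. Let $\hat\sigma_j^2(G,p)$ be the mean squared residual, and let $\hat L(G,p)=\sum_j\ln\hat\sigma_j^2(G,p)$.

**Definition 6 (Score).** *Let $\delta=\delta_M\ge\delta_0$ and $\alpha=\alpha_M\ge0$ tend to zero, with $\delta_{M+1}/\delta_M\to1$. Define*
$$BIC(G,p)=-\hat L(G,p)-\delta^2\big(|E_1|+p|E_2|\big)-\alpha\dim(G),$$
$$BIC(G)=\max_{1\le p\le P}BIC(G,p).$$

The ordinary BIC is the case $\delta=\delta_0$, $\alpha=0$. With $p=1$ it reduces, up to a constant, to the score of [1] for Gaussian first-order autoregressions. Covered reversals preserve $\hat L(G,p)$ for the same reason that they preserve $L(G)$.

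### B. Least squares estimates

Let $G$ fit, and let $X(t)$ be the regressors of node $j$ at order $p$. Then
$$y_j(t)=X(t)^T\theta_j^p+\rho_j^p(t)+\varepsilon_j(t),$$
where $\theta_j^p$ holds the population coefficients up to lag $p$ and $\rho_j^p$ is the contribution of the later lags.

Let $v_j^p=\langle X,\rho_j^p+\varepsilon_j\rangle$, with mean $b_j^p=\mathbb E\,X(t)\rho_j^p(t)$. Stacking over $j$ gives vectors $v^p(G)$ and $b^p(G)$. By Lemma 1,
$$\|b^p\|\le C\tau(p),\qquad |\text{an entry of }b^p\text{ at lag }a|\le C\sum_{l>p}\gamma_{l-a}u_l.\tag{2}$$

Let $\hat\Gamma$ be the sample version of $\Gamma$ at lags $0,\dots,P$. For a scalar process $\xi(t)=\sum_{l\ge0}f_l^Te(t-l)$, let $|\xi|_1$ and $|\xi|_2$ be the $\ell^1$ and $\ell^2$ norms of $f$. Put $D(\xi,\zeta)=\langle\xi,\zeta\rangle-\mathbb E\,\xi(t)\zeta(t)$.

**Lemma 3.** *The following hold almost surely, with (b) and (c) valid for every fitting graph.*

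*(a) The largest column norm of $\hat\Gamma-\Gamma$, at lags $0,\dots,P$, is $o(P^{-1/2})$. In particular, the operator norm of this matrix tends to zero.*

*(b) $\max_{p\le P}\|v^p-b^p\|=o(P^{-1/2})$.*

*(c) If $\tau(p)=O(p^{-1/2})$, then $\max_{p\le P}p^{-1/2}\|v^p-b^p\|=o(\delta)$.*

*(d) For any given pairs with $|\xi_p|_1|\zeta_p|_2=O(p^{-1/2})$, we have $\sup_p|D(\xi_p,\zeta_p)|=o(\delta)$.*

*Proof:* A sum of $N$ consecutive products $\xi(t)\zeta(t)$ is a quadratic form in the noises, whose matrix has Frobenius norm at most $\sqrt N|\xi|_1|\zeta|_2$. Whittle's inequality [18] bounds the $L^r$ norm of the centered form by a constant times this number. Since $r>2$, Móricz's inequality [19] extends the bound to the maximum of the partial sums.

Let $D_s(\xi,\zeta)$ be $2^{-s}$ times the largest absolute centered sum over subintervals of $[1,2^{s+1}]$. Then
$$\|D_s(\xi,\zeta)\|_{L^r}\le C2^{-s/2}|\xi|_1|\zeta|_2.\tag{3}$$
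By Minkowski's inequality, a common bound of this form passes to the root mean square of any finite family.

For $2^s\le M<2^{s+1}$ and large $s$, we have $|D|\le2D_s$ and $\delta_0\asymp\sqrt s\,2^{-s/2}$. Since $\sum_s s^{-r/2}<\infty$, any variables with $\|Z_s\|_{L^r}\le C2^{-s/2}$ satisfy $Z_s=o(\delta_0)$ almost surely. Summing $r$-th moments over $p$ now gives (d).

Let $P_s$ be the largest value of $P$ in this range of $M$. An entry of $\hat\Gamma-\Gamma$ with lag difference $l$ is at most $2D_s(y_i,y_{i'}(\cdot-l))$ in modulus, for suitable $i,i'$. Each column norm is thus at most $C\sqrt P$ times the root mean square of these variables over $i,i'$ and $l\le P_s$. This proves (a), because $\delta_0\sqrt P\asymp P^{-1/2}$.

Next consider the part of $v^p-b^p$ due to $\varepsilon_j$. The finitely many entries at lag zero are $o(\delta_0)$ by (3). For $a\ge1$, the products $y_i(t-a)\varepsilon_j(t)$ are martingale differences with bounded moments of order $2r$. By the inequalities of Burkholder and Doob, (3) holds for them in $L^{2r}$. Take root mean squares over $1\le a\le p$ for the $O(s)$ powers of two $p\le2P_s$. Since $\sum_s s^{1-r}<\infty$, this part has norm $o(\delta_0\sqrt p)$, uniformly in $p\le P$.

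For the part due to $\rho_j^p$, note that $|\rho_j^p|_2\le C\tau(p)$. Under the hypothesis of (c) we have $\sum_p\tau(p)^r<\infty$. Summing over $p$ the $r$-th moments of the root mean squares proves (c).

In general, for all $p$,
$$D_s(y_i(\cdot-a),\rho_j^p)\le C\sum_{l,i'}u_l\,D_s\big(y_i(\cdot-a),y_{i'}(\cdot-l)\big).$$
The right side does not depend on $p$ and has $L^r$ norm at most $C2^{-s/2}$. Its root mean square over $a\le P_s$ gives (b). ∎

From now on we work on these almost sure events and take $M$ large. By (a), the eigenvalues of $\hat\Gamma$ and all the $\hat\sigma_j^2$ lie in $[c,C]$.

At order $k$, the least squares estimate is $\hat\theta_j^k=\theta_j^k+\hat\Gamma_X^{-1}v_j^k$, where $\hat\Gamma_X$ is the block of the regressors. Replacing it by another vector $\theta$ raises the mean squared residual by an amount comparable to $\|\theta-\hat\theta_j^k\|^2$. Hence, for fitting graphs $G\subseteq G'$ and $p\le k\le P$,
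$$\hat L(G,p)-\hat L(G,k)\ge c\,\tau(p,k)^2-C\|v^k(G)\|^2,\tag{4}$$
$$\hat L(G,p)-\hat L(G',k)\le C\tau(p,k)^2+C\|v^k(G')\|^2.\tag{5}$$

### C. Consistency

In this subsection we assume $\tau(p)=o(p^{-1/2})$. By (2) and Lemma 3(c), uniformly in $k\le P$,
$$\|v^k\|\le C\tau(k)+o(\delta\sqrt k).\tag{6}$$

**Lemma 4.** *For every large $p$ there are nonnegative sequences $\gamma',\gamma''$ with $\gamma_l\le\gamma_l'+\gamma_l''$ and*
$$\sum_l l^2(\gamma'_l)^2=o(p),\qquad\sum_l(\gamma''_l)^2\le C\tau(p)^2.$$
*In particular, $\sum_{l>p}\gamma_l^2=o(1/p)$.*

*Proof:* Let $H^{(p)}$ be $H$ truncated at lag $p$, and let $\Phi_p$ be the corresponding spectral density. For large $p$, the inverse of $I-H^{(p)}$ is uniformly bounded on the unit circle. Thus $\|\Phi-\Phi_p\|\le C\|H-H^{(p)}\|$ there, and the derivative of $\Phi_p$ in the frequency is bounded by $C$ times that of $H^{(p)}$.

Let $\gamma'$ and $\gamma''$ be the norms of the Fourier coefficients of $\Phi_p$ and $\Phi-\Phi_p$. The claim follows from Parseval's identity and
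$$\sum_{l\le p}l^2u_l^2\le\sum_{k<p}(2k+1)\tau(k)^2=o(p).\qquad∎$$

The next lemma is the central step. At a selected order, the omitted lags are almost orthogonal to all retained regressors, on the scale of the penalty.

**Lemma 5.** *Let $G$ fit, and let $p=p_M$ maximize $BIC(G,\cdot)$. For every fitting graph $G'$, we have $\|b^p(G')\|=o(\delta\sqrt p)$. Moreover, the entries of $b^p(G')$ at lags $a\le p/2$ are uniformly $o(\delta)$.*

*Proof:* **Step 1: size of the selected order.** Optimality of $p$ and (4) give
$$\tau(p,k)\le C\delta\sqrt{k-p}+C\|v^k(G)\|,\qquad p\le k\le P.\tag{7}$$
With (6), this yields $\tau(p)^2\le C(k\delta^2+\tau(k)^2)$ for every $k\le P$, the case $k\le p$ being trivial. Taking $k=\lceil\eta/\delta\rceil$ with $\eta$ arbitrarily small, we obtain
$$\tau(p)^2=o(\delta).\tag{8}$$
If $H$ has finitely many nonzero coefficients, then eventually $\tau(p)=0$ and $b^p=0$, which proves the lemma. Otherwise $p\to\infty$, and $G$ has a strictly proper edge.

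In that case $p\le P/3$ eventually. Indeed, if $p>k=\lceil P/4\rceil$, then optimality, (5), (6) and $\delta P\ge c$ give
$$\delta^2(p-k)\le C\tau(k)^2+o(\delta^2P)=o(\delta^2P).$$

**Step 2: remote lags.** Define the finite quantities
$$R=\sup_{k>p}\frac{\tau(p,k)}{\delta\sqrt k},\qquad F=\sup_{a\ge0}\sum_{l>p,\ l\ge2a}\gamma_{l-a}u_l.$$
Split $\gamma$ by Lemma 4. By the Cauchy–Schwarz inequality and (8), $\gamma''$ contributes at most $C\tau(p)^2=o(\delta)$ to $F$.

For $\gamma'$, consider a block $m<l\le2m$ with $m=2^ip$. There $l-a>m/2$, so the block contributes at most $(o(\sqrt p)/m)\,R\delta\sqrt{2m}$. Summing over $i\ge0$ gives
$$F\le(1+R)\,o(\delta).\tag{9}$$

Fix an integer $w\ge1$ and put $\omega(w)=\sum_{l\ge w}\gamma_l$. Apply (2) at an order $k\in[p,P]$. The terms with $l\ge2a$ are controlled by $F$, and the others have $k<l<2k$. Split the latter according to whether $l-a<w$, and apply Young's convolution inequality. For every fitting graph,
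$$\begin{aligned}\|b^k\|&\le C\sqrt k\,F+C\omega(w)\tau(p,2k)+C\tau(k,k+w)\\&\le C\delta\sqrt k\,(1+R)\big(\omega(w)+o(1)\big)+C\tau(k,k+w).\end{aligned}\tag{10}$$

**Step 3: lags just beyond the selected order.** Fix $0<\eta\le1$, and let $p<K\le P/2$. For large $M$ we have $w\le K$. By averaging, some integer $k\in[K,(1+\eta)K]$ satisfies
$$\tau(k,k+w)^2\le\frac{w\,\tau(p,3K)^2}{\eta K}\le\frac{3wR^2\delta^2}{\eta}.$$
Use this $k$ in (7) and (10), together with Lemma 3(c) and $\tau(p,K)\le\tau(p,k)$. Uniformly in $K$,
$$\frac{\tau(p,K)}{\delta\sqrt K}\le C\sqrt{\eta+\frac{K-p}K}+C(1+R)\left(\omega(w)+\sqrt{\frac w{\eta p}}+o(1)\right).\tag{11}$$
For $K>P/2$, the left side is bounded by (8).

Choose $\eta=1$ and $w$ large. Since $p\to\infty$, we get $R\le C+(1+R)/2$, so $R$ is bounded.

Now take $K=p+w_0$ with $w_0$ fixed. In (11), let $M\to\infty$, then $w\to\infty$ and $\eta\to0$. This gives $\tau(p,p+w_0)=o(\delta\sqrt p)$ for every $w_0$. Hence (10), with $k=p$ and $w$ arbitrarily large, proves the first claim. The entries at lags $a\le p/2$ are at most $CF$, so (9) proves the second. ∎

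A feedthrough edge costs only $\delta^2$, against $p\delta^2$ for a strictly proper edge. It therefore requires a finer estimate.

**Lemma 6.** *Let $p$ be as in Lemma 5, and let $G_2$ be obtained by adding one edge to any fitting graph $G_1$. Then $\hat L(G_1,p)-\hat L(G_2,p)$ is $o(p\delta^2)$ for a strictly proper edge and $o(\delta^2)$ for a feedthrough edge.*

*Proof:* Lemmas 3(c) and 5 give $\|v^p(G_2)\|=o(\delta\sqrt p)$. The first claim follows from (5) with $k=p$.

Let the new edge be the feedthrough $(i,j)$. Let $\xi(t)$ be the population residual of $y_i(t)$ on the parents of $y_j(t)$ in $G_1^h$. Its coefficient vector $x\in\ell^2$ is indexed by the regressors of $j$ in $G_2$ at all lags, and has entry one at $y_i(t)$. Restrict $\Gamma$ to these indices. Then $\Gamma x$ vanishes except at $y_i(t)$. We first prove the following bounds, in the spirit of Baxter [20]:
$$\|x\|_1<\infty,\qquad\|x_{\ge k}\|=O(k^{-1/2}).\tag{12}$$
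Here subscripts select lags.

The part of $x$ at positive lags solves a block Toeplitz system with right side in $\ell^1$. Its symbol is positive definite and has summable coefficients. Such a Toeplitz operator is invertible on both $\ell^1$ and $\ell^2$ [21], so $x\in\ell^1$.

For $k\ge4$ a power of four, let $\chi$ multiply the entries at lag $a$ by a weight that is zero for $a\le k/2$, one for $a\ge k$, and linear in between. Since $\chi\Gamma x=0$,
$$c\|x_{\ge k}\|\le\|\Gamma\chi x\|=\|(\Gamma\chi-\chi\Gamma)x\|.$$
The commutator has norm at most $2\sum_l\gamma_l\min(1,2l/k)$, which tends to zero. On $x_{<k/4}$ it acts as $-\chi\Gamma$ and involves only covariances at lags above $k/4$. By Lemma 4,
$$\|x_{\ge k}\|\le o(1)\,\|x_{\ge k/4}\|+Ck^{-1/2}\|x\|_1\qquad(k\to\infty).$$
Induction proves (12).

Let $\hat x$ be the coefficient vector of the corresponding least squares residual at order $p$. Both $\hat x$ and $x$ have entry one at $y_i(t)$, and $\hat\Gamma\hat x$ vanishes at the other indices. Hence Lemma 3(a) gives
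$$\|\hat x-x_{\le p}\|\le C\|(\hat\Gamma-\Gamma)x_{\le p}\|+C\|x_{>p}\|=O(p^{-1/2}).$$

Write $v=v_j^p(G_2)$ and $b=b_j^p(G_2)$. The population coefficient of the new edge is zero. Therefore the edge lowers $\hat\sigma_j^2$ by
$$\frac{(\hat x^Tv)^2}{\hat x^T\hat\Gamma\hat x}\le C(\hat x^Tv)^2.$$
Decompose
$$\hat x^Tv=(\hat x-x_{\le p})^Tv+x_{\le p}^Tb+x_{\le p}^T(v-b).$$
The first term is $O(p^{-1/2})\,o(\delta\sqrt p)=o(\delta)$. By Lemma 5 and (12), the second is bounded by
$$\|x\|_1\,o(\delta)+\|x_{>p/2}\|\,o(\delta\sqrt p)=o(\delta).$$
If $\xi_p$ is the process with coefficients $x_{\le p}$, the third equals
$$D(\xi,\varepsilon_j)-D(\varepsilon_j,\xi-\xi_p)+D(\xi_p,\rho_j^p).$$
Here $|\xi_p|_1\le C$, while $|\xi-\xi_p|_2$ and $|\rho_j^p|_2$ are $O(p^{-1/2})$. Lemma 3(d), which includes the case of a single pair, shows that this term is $o(\delta)$ too. ∎

**Theorem 1.** *Let a summable LDIM be faithful, with $\tau(p)=o(p^{-1/2})$. Almost surely, for all large $M$, the maximizers of $BIC(G)$ are exactly the graphs equivalent to $G^*$. In particular, this holds for the ordinary BIC.*

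*Proof:* By Lemma 3(a), each $\hat\sigma_j^2(G,p)$ is $1+o(1)$ times its population counterpart at order $p$, uniformly in $p$. Thus $\limsup BIC(G)\le-L(G)$ for every $G$. Using arbitrarily large fixed orders, we also get $\liminf BIC(G^*)\ge-L(G^*)$. By Lemma 1, a graph that does not fit eventually scores below $G^*$.

Let $G$ fit without being equivalent to $G^*$, and let $p$ maximize $BIC(G,\cdot)$. Follow the sequence of Lemma 2 at this order. Reversals leave the score unchanged. By Lemma 6, each addition strictly lowers it for large $M$, and there is at least one addition. Hence
$$BIC(G)=BIC(G,p)<BIC(G^*,p)\le BIC(G^*).$$
Graphs equivalent to $G^*$ are reached by reversals alone and share its score. There are finitely many graphs, so the theorem follows. ∎

For summable LDIMs, the tail condition holds if $u_l=o(1/l)$ or if $\sum_l l\,u_l^2<\infty$. It covers stable rational links of every order.

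### D. Sharpness of the tail condition

The next theorem shows that $o(p^{-1/2})$ cannot be replaced by $O(p^{-1/2})$. The failure persists for heavier penalties per coefficient, and for all edge penalties of order $o(\delta)$.

**Theorem 2.** *Let $n\ge3$, $\limsup_p\sqrt p\,\psi(p)>0$ and $\alpha=o(\delta)$. There are a Gaussian LDIM in $\mathcal L(\psi)$ without feedthroughs and horizons $M_k\to\infty$ such that, almost surely, $G^*$ does not maximize the score at $M_k$ for all large $k$.*

*Proof:* We use $\mathcal N(h,h)$ from Example 1, with isolated nodes added if $n>3$. We will ensure $\|h\|_1\le1/2$. The constants $c,C$ below are then independent of a large constant $A$, which is fixed first.

For each $N$, let $M(N)$ be the first horizon with $\delta\le A^{3/2}/N$. At this horizon $N\delta\to A^{3/2}$, and
$$m(N):=\lceil\alpha/\delta^2+\sqrt N\rceil=o(N).$$
Choose $N_k$ with $\inf_k\sqrt{N_k}\,\psi(N_k)>0$, and put $M_k=M(N_k)$ and $m_k=m(N_k)$. Let $N_k$ grow so fast that
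$$N_{k-1}\le m_k\le N_k/8,\qquad\sum_k2A\sqrt{m_k/N_k}\le1/2.$$
Set $h_l=A/\sqrt{N_km_k}$ for $N_k-2m_k<l\le N_k$, and $h_l=0$ at all other lags. Then $\|h\|_1\le1/2$, and $\tau(p)^2\le8A^2/N_k$ for $N_{k-1}\le p<N_k$. The tail is thus both $O(\psi(p))$ and $O(p^{-1/2})$, so Lemma 3(c) applies.

Take $M=M_k$ and drop the index $k$. For large $k$ we have $2m\le P$. Since $y_3$ is white, $b^p(G^*)=0$ for every $p$.

We claim that an optimal order $p$ for $G^*$ satisfies $p\le2m$. Otherwise, comparison with order $m$ through (5) gives
$$p\delta^2\le2(p-m)\delta^2\le C\tau(m,p)^2+o(p\delta^2).$$
If $p\le N/2$, then $\tau(m,p)=0$. If $p>N/2$, then
$$\tau(m,p)^2\le8A^2/N\le(16+o(1))\,p\delta^2/A.$$
Both cases are contradictory when $A$ is large.

Let $G'$ be $G^*$ with the strictly proper edge $(1,2)$ added. Let $\hat\varepsilon$ be the least squares residual of node 2 in $G^*$ at order $2m$. Since $\hat\Gamma\preceq CI$,
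$$\hat\sigma_2^2(G^*,2m)-\hat\sigma_2^2(G',2m)\ge c\sum_{a=1}^m\langle y_1(\cdot-a),\hat\varepsilon\rangle^2.$$
The residual $\hat\varepsilon$ differs from $e_2+\rho_2^{2m}$ by a projection of empirical norm at most $C\|v^{2m}(G^*)\|=o(\delta\sqrt m)$. By Lemma 3(c) for $G'$, the vector of inner products above is therefore within $o(\delta\sqrt m)$ of the vector with entries
$$\sum_{l>2m}h_lh_{l-a}\ge\frac{(2m-a)A^2}{Nm}\ge\frac{A^2}N=(1+o(1))\sqrt A\,\delta.$$
It follows that $\hat L(G^*,p)-\hat L(G',2m)\ge cAm\delta^2$. The penalty increases by at most $6m\delta^2+\alpha\le7m\delta^2$. For large $A$, we conclude that $BIC(G')>BIC(G^*)$. ∎

### E. Slower tails

A larger edge penalty restores consistency for any prescribed rate of decay.

**Theorem 3.** *Let $\psi(p)\to0$ and $q=\min(P,\lceil1/\delta\rceil)$. Choose $\alpha\to0$ with*
$$\frac{\alpha}{\delta+\psi(q)^2}\to\infty.$$
*Then the conclusion of Theorem 1 holds, with this $\alpha$, for every LDIM in $\mathcal L(\psi)$.*

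*Proof:* Non-fitting graphs and graphs equivalent to $G^*$ are treated as in Theorem 1, where no tail condition was used for them. Any other graph $G$ has $\dim(G)\ge\dim(G^*)+1$ by Lemma 2.

Let $\bar G\supseteq G^*$ be complete, meaning that it has all strictly proper edges and a maximal acyclic set of feedthroughs. Then $\hat L(\bar G,P)$ is the log-determinant of the residual covariance of the unrestricted autoregression of order $P$. This value is the same for all complete graphs, so it is a lower bound for every $\hat L(G,p)$. By (2), (5) and Lemma 3(b),
$$\begin{aligned}BIC(G)-BIC(G^*)&\le\hat L(G^*,q)-\hat L(\bar G,P)+Cq\delta^2-\alpha\\&\le C\big(\psi(q)^2+\delta\big)-\alpha.\end{aligned}$$
This is negative for large $M$. ∎

For $\psi(p)=p^{-1/2}$, Theorems 2 and 3 place the critical edge penalty at the order of $\delta$. With the ordinary penalty per coefficient, this is $\sqrt{M\ln M}$ per edge on the log-likelihood scale. For faster decay, no edge penalty is needed.

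Finally, some prescribed rate is necessary for every method, whether it uses scores or tests.

**Theorem 4.** *Suppose that a method is consistent for all three-node Gaussian LDIMs with finite impulse responses and no feedthroughs. For a dense $G_\delta$ set of pairs $(g,h)\in\ell^1\times\ell^1$, its probability of returning the correct class for $\mathcal N(g,h)$ has lower limit zero. The same holds for $n>3$ with isolated nodes added.*

*Proof:* On the open dense set where $g\ne0$ and $h\ne0$, the perfect representation is a fixed graph $G^*$. Let $\pi_M(g,h)$ be the probability that the method returns its class. The data are nondegenerate Gaussian, with covariance continuous in $(g,h)$, so $\pi_M$ is continuous. Hence the sets
$$U_k=\{(g,h):\ \pi_M(g,h)<1/k\ \text{ for some }M\ge k\}$$
are open.

To see that they are dense, fix finitely supported $g,h$ and $\eta>0$. The method is consistent for the LDIM (1), whose graph is not equivalent to $G^*$. For some $M\ge k$, it therefore returns the class of $G^*$ under (1) with probability below $1/k$. By Example 1, the pair $(g+\eta z^{-N},h+\eta z^{-N-1})$ belongs to $U_k$ for large $N$. Its distance from $(g,h)$ is at most $2\eta$.

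Baire's theorem completes the proof. ∎

If $\psi$ does not tend to zero, $\mathcal L(\psi)$ contains every faithful summable LDIM. Theorems 1–4 therefore solve the problem of Section III.

**Corollary 1.** *Let $n\ge3$. The ordinary BIC of Definition 6 is consistent on $\mathcal L(\psi)$ if and only if $\sqrt p\,\psi(p)\to0$. A consistent method on $\mathcal L(\psi)$ exists if and only if $\psi(p)\to0$.*

## VI. Conclusion

For stable faithful networks without algebraic loops, the consistency theorem of [1] extends to links of unknown and possibly infinite order, and it holds almost surely. The score requires only least squares regressions. With at least three nodes, its exact range is given by tails of order $o(p^{-1/2})$. An edge penalty covers every slower prescribed rate, and no method covers all summable links. The results are asymptotic, keep the number of nodes fixed, and do not address the cost of the search.
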